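\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\spanop}{span}
\DeclareMathOperator{\dist}{dist}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cG}{\mathcal G}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cR}{\mathcal R}
\newcommand{\hK}{\widehat K}
\newcommand{\hP}{\widehat P}
\newcommand{\hg}{\widehat g}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Nearly Invariant Subspaces of Kolmogorov Backward Operators from Single Transitions: Optimal Rates without Learning the Operator}
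\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a Markov process, the residual of a single transition contains a conditional variance, so it does not measure whether a space of observables is invariant under the backward solution operator. The usual remedies are to resample each transition or to learn the operator first. We determine what can be achieved with neither. The data are $n$ independent stationary transitions on a general state space. The candidates form a finite family of bounded dictionaries, each with $k$ learned functions and a common part that includes the constants. Let $\eps$ be the error of the best candidate, measured by its invariance defect and by the reconstruction error of given observables, plus a sampling term of order $n^{-1/2}$. For small $\eps$, we select a candidate whose linear model forecasts these observables $N$ steps ahead with error $O(N\eps)$, for $N$ up to the reciprocal of the sampling term. No rule can guarantee that the selected candidate is itself nearly invariant. Given an upper bound for $\eps$, however, it can be pruned to a subspace with error $O(\eps^{1/(k+1)})$. For reversible dynamics the error is $O(\eps^{1/2})$, with a constant polynomial in the dimension and the number of observables. Both exponents are minimax optimal, already for two candidates. The first is also optimal for trajectory data, and its upper and lower bounds match up to constants independent of $k$. No smoothness or compactness of the operator is assumed.
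\end{abstract}

\noindent\textbf{Key words.} Kolmogorov backward equation, Koopman operator, invariant subspaces, dictionary learning, double sampling, minimax rates, forecasting

\smallskip
\noindent\textbf{MSC codes.} 37M10, 47A15, 60J35, 62C20, 62M05

\section{Introduction}\label{sec:intro}

A finite-dimensional linear model of a Markov process rests on a space of observables that is nearly invariant under the backward solution operator
\[
 (Tf)(x)\coloneqq\EE[f(X_{t+\tau})\mid X_t=x].
\]
Once the space is given, extended dynamic mode decomposition (EDMD) estimates the model by least squares \cite{williams}. The difficult step is to choose the space. For deterministic dynamics, each observed transition reveals a value of $Tf$. Invariance can then be measured and optimized \cite{li,haseli,conradie}, and directions that violate it can be removed \cite{shah}. For stochastic dynamics, a transition $(X,X^+)$ gives only
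\begin{equation}\label{eq:variance}
 \EE|f(X^+)-h(X)|^2=\|Tf-h\|^2+\EE|f(X^+)-(Tf)(X)|^2 .
\end{equation}
The last term depends on $f$, so minimizing the left-hand side over spaces does not minimize the defect of invariance. This is the double-sampling problem.

The variance can be removed by drawing several successors of each state \cite{colbrook}, which requires control of the experiment. Variational scores avoid it by targeting leading singular subspaces \cite{wu,kostic24}, which need not be invariant when $T$ is not normal. Sharp spectral rates are known for self-adjoint $T$ under regularity conditions relative to a kernel \cite{kostic23}. Invariant subspaces adapted to given observables are studied in \cite{zhang}.

Xu, Valva, Gao, and Ishikawa \cite{xu} proposed a general two-stage approach. They learn an estimator of $T$ and then minimize, over candidate spaces $V_\theta$, an objective $\cJ$ that combines the invariance defect with the reconstruction error of prescribed observables. Their Theorem~4.2 bounds $\cJ^{1/2}$ at the selected space by its best value plus $2\Delta_\Theta$, up to a sampling factor and an optimization tolerance. Their forecast bound has the same ingredients. Here $\Delta_\Theta$ is the largest error of the estimator over \emph{all} candidates. Its smallness is a hypothesis, and \cite{xu} gives no rate for it when the dynamics are stochastic.

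We ask whether the first stage is needed. Suppose only that \emph{one} candidate is good, with no assumption on how $T$ acts on the others. We use $n$ independent stationary transitions and a finite family of bounded $m$-dimensional candidates that share a subspace of dimension $m-k$ containing the constants. Write $\eps$ for the best value of $\cJ^{1/2}$ plus a sampling term $\eta$ of order $n^{-1/2}$, and assume that $\eps$ is below an absolute constant. The results are as follows.
\begin{itemize}
\item Forecasting does not need a first stage. A rule without tuning parameters selects a candidate whose EDMD forecasts of the prescribed observables have error $O(N\eps)$ at horizons $1\le N\le1/\eta$. The bound is uniform in $N$ if $T$ is a strict contraction on mean-zero functions and $n$ is large enough (Theorem~\ref{thm:forecast}).
\item Every rule that returns a candidate can fail by a constant amount, even if one of two candidates is exactly invariant (Theorem~\ref{thm:lower}(c)). Given an upper bound for $\eps$, one can nevertheless compute a \emph{subspace} of the selected candidate with $\cJ^{1/2}=O(\eps^{1/(k+1)})$ (Theorem~\ref{thm:general}). No rule does better, whether it observes independent transitions or a trajectory (Theorem~\ref{thm:lower}(a)).
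\item For reversible dynamics, a different pruning step gives $\cJ^{1/2}=O(\eps^{1/2})$ for every $k$, with a constant polynomial in $m$ and the number of observables (Theorem~\ref{thm:reversible}). This exponent is optimal for independent transitions (Theorem~\ref{thm:lower}(b)).
\end{itemize}
In particular, suppose that some candidate is exactly invariant and contains the prescribed observables. Then short-horizon forecasts converge at the rate $n^{-1/2}$. The minimax rate for a nearly invariant space is $n^{-1/4}$ under reversibility and $n^{-1/(2k+2)}$ without it.

Section~\ref{sec:prelim} describes the setting. Section~\ref{sec:method} defines the method and credits the ideas that it takes from reinforcement learning and control theory. Section~\ref{sec:analysis} states the upper and lower bounds, and Section~\ref{sec:conclusion} lists their limitations. The proofs are in the appendices.

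\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation}
Let $\rho$ be a probability measure on a standard Borel space $\Omega$. We write $\ip\cdot\cdot$ and $\|\cdot\|$ for the inner product and norm of the real space $L^2(\rho)$, and also $\|\cdot\|$ for operator norms. The orthogonal projection onto $V$ is $P_V$. For two subspaces, $\dist(V,E)\coloneqq\|P_V-P_E\|$. The letters $c$ and $C$ denote positive absolute constants, which may change between occurrences.

\subsection{The operator and the data}
Let $T$ be the operator of a Markov transition kernel with invariant measure $\rho$. It is a contraction in $L^2(\rho)$ and in the supremum norm. Set
\[
 r\coloneqq\|T|_{\{1\}^\perp}\|\le1 .
\]
The dynamics are reversible if $T$ is self-adjoint. The data are independent pairs $(X_i,X_i^+)$, $1\le i\le n$, where $X_i\sim\rho$ and $X_i^+$ is one transition from $X_i$. Neither $T$ nor $\rho$ is known.

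In empirical expressions, a function $v$ stands for the vector $(v(X_i))_{i\le n}$, and $v^+$ is the vector $(v(X_i^+))_{i\le n}$. The normalized Euclidean inner product and norm on $\mathbb R^n$ are $\ip\cdot\cdot_n$ and $\|\cdot\|_n$. The orthogonal projection of $\mathbb R^n$ onto the vectors that come from a function space $V$ is $\hP_V$. When $\|\cdot\|_n$ is a norm on $V$, we identify these vectors with functions. The EDMD operator is then
\[
 \hK_V\colon V\to V,\qquad \hK_Vv\coloneqq\hP_Vv^+ .
\]

\subsection{Candidate spaces and the objective}\label{sec:candidates}
We are given observables $\cG=\{g_1,\dots,g_q\}$ and a finite family $\{V_\theta\}_{\theta\in\Theta}$ of $m$-dimensional spaces of measurable functions. The following assumptions hold throughout.
\begin{itemize}
\item[(A1)] For some $b\ge1$, $\sup_x|v(x)|\le b\|v\|$ for all $\theta$ and $v\in V_\theta$. Also $\|g_j\|\le1$ and $\sup_x|g_j(x)|\le b$.
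\item[(A2)] All candidates contain a given subspace $V_0$ with $1\in V_0$.
\end{itemize}
The number of learned functions is $k\coloneqq m-\dim V_0$. As in \cite{xu}, a finite-dimensional space $V$ is assessed by
\[
 \cI(V)\coloneqq\|(I-P_V)T|_V\|,\qquad
 \cR(V)\coloneqq\max_j\|(I-P_V)g_j\|,\qquad
 \cJ(V)\coloneqq\cI(V)^2+\cR(V)^2 .
\]
Giving the second term another fixed weight changes only the constants. For a failure probability $\nu\in(0,1)$, define
\begin{equation}\label{eq:eps}
 \eps_\star\coloneqq\min_{\theta\in\Theta}\cJ(V_\theta)^{1/2},
 \qquad
 \eta\coloneqq b\Bigl(\frac{m\log(eq|\Theta|/\nu)}{n}\Bigr)^{1/2}.
\end{equation}
Let $V_\star$ be a candidate that attains the minimum, and put $P_\star\coloneqq P_{V_\star}$.

\begin{remark}[Neural dictionaries and trajectories]
Suppose that a dictionary satisfying (A1) and (A2) is Lipschitz in $p$ bounded parameters, with uniformly nonsingular Gram matrices. The functionals $\cI$ and $\cR$ are Lipschitz in $\dist$, with constants $2$ and $1$. A parameter net of mesh $1/n$ therefore changes $\eps_\star$ by $O(1/n)$, and it has $\log|\Theta|=O(p\log n)$. For a stationary trajectory with $\beta$-mixing coefficients $\beta(\cdot)$, one may keep every $\ell$th transition. The law of $n$ such pairs is within $n\beta(\ell-1)$ in total variation of that of independent pairs, and the upper bounds hold with this amount added to $\nu$.
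\end{remark}

\section{Selection and pruning of the observable space}\label{sec:method}

\subsection{The cross defect}
The EDMD residual $v^+-\hK_{V_\theta}v$ is dominated by noise, but its projection onto a space of low dimension contains little noise. We project it onto the sum of $V_\theta$ and one rival candidate, and take the worst rival:
\begin{equation}\label{eq:cross}
 \widehat\cI_\times(\theta)\coloneqq
 \max_{\theta'\in\Theta}\ \max_{v\in V_\theta,\ \|v\|_n=1}
 \bigl\|\hP_{V_\theta+V_{\theta'}}(v^+-\hK_{V_\theta}v)\bigr\|_n .
\end{equation}
The inner maximum is the largest singular value of a matrix with $m$ columns. Candidates with a singular empirical Gram matrix are discarded. We choose $\widehat\theta$ to minimize
\begin{equation}\label{eq:score}
 \widehat\cI_\times(\theta)^2+\max_j\|g_j-\hP_{V_\theta}g_j\|_n^2 ,
\end{equation}
and write from now on
\[
 V\coloneqq V_{\widehat\theta},\qquad \hK\coloneqq\hK_V,\qquad \hg_j\coloneqq\hP_Vg_j .
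\]

\subsection{Pruning}\label{sec:pruning}
A small cross defect does not imply a small $\cI(V)$, because $T$ may send part of $V$ in directions that no candidate represents. Pruning keeps only the part of $V$ that is reached robustly from $V_0$ and $\cG$. Both procedures below work in the inner product $\ip\cdot\cdot_n$ on $V$. They use a threshold $w>0$ and a number $\eps\ge\eps_\star+\eta$.

\paragraph{General dynamics}
Start with $U=V_0$. Look for a vector
\[
 z\in\{\hg_1,\dots,\hg_q\}\cup\{\hK u:u\in U,\ \|u\|_n\le1\}
 \quad\text{with}\quad \|z-\hP_Uz\|_n>w .
\]
If there is one, replace $U$ by $U+\spanop\{z\}$ and repeat. The procedure stops after at most $k$ enlargements.

\paragraph{Reversible dynamics}
Let $\hK^*$ be the adjoint in $\ip\cdot\cdot_n$. For $\lambda\in[-1,1]$, define a norm on $V$ by
\begin{equation}\label{eq:hautus}
 |y|_\lambda^2\coloneqq\|(\hK^*-\lambda)y\|_n^2+\sum_{j=1}^q\ip{\hg_j}{y}_n^2+\eps^2\|y\|_n^2 .
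\end{equation}
Call $y$ admissible if $|y|_\lambda\le w$ for some $\lambda\in[-1,1]$. The admissible vectors form a compact set. Among all lists $y_1,\dots,y_p$ of admissible vectors with $0\le p\le m$, choose one whose parallelepiped has the largest $p$-dimensional volume; the empty list has volume $1$. Let $U$ be the $\ip\cdot\cdot_n$-orthogonal complement of this list in $V$.

\begin{algorithm}[t]
\caption{Selection and pruning from single transitions}\label{alg}
\begin{algorithmic}[1]
\Require Pairs $(X_i,X_i^+)$, candidates $V_\theta$, observables $\cG$; for pruning, a bound $\eps\ge\eps_\star+\eta$.
\State Select $V=V_{\widehat\theta}$ by minimizing \eqref{eq:score}.
\State Forecast $T^Ng_j$ by $\hK^N\hg_j$.
\State Prune $V$ to $U$ as in Section~\ref{sec:pruning}, with $w$ from Theorem~\ref{thm:general} or~\ref{thm:reversible}.
\State Return $U$ and the EDMD operator $\hK_U=\hP_U\hK|_U$.
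\end{algorithmic}
\end{algorithm}

\subsection{Relation to earlier methods}
Correcting \eqref{eq:variance} by an auxiliary regression goes back to Antos, Szepesv\'ari, and Munos \cite{antos}, whose guarantee involves the approximation of the Bellman image of every candidate. Xie and Jiang \cite{xie} showed that pairwise comparisons can select a value function when only the target is well approximated. Linear versions and further developments appear in \cite{liu,laan}. The score \eqref{eq:cross} adapts this idea. Those works estimate a value function and do not bound the invariance defect of a space.

The first pruning procedure is a thresholded controllability staircase \cite{vandooren}. The norm \eqref{eq:hautus} is a regularized form of the quantity that gives the distance to uncontrollability \cite{eising}, and volume maximization is familiar from rank-revealing factorizations \cite{gu}. Our contribution is to show that these steps control the unobserved quantity $\cI(U)$, and that the resulting exponents cannot be improved.

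\section{Error analysis}\label{sec:analysis}

\subsection{One-step error}
The selected model is accurate after projection onto a space that contains $V_\star$ and almost contains $V$.

\begin{proposition}[Projected one-step bound]\label{prop:key}
Fix $\eps$ with $\eps_\star+\eta\le\eps\le c$. The following holds with probability at least $1-\nu$. On $V$,
\begin{equation}\label{eq:basic}
 \tfrac12\|v\|\le\|v\|_n\le2\|v\|,\qquad \|\hK-P_VT|_V\|\le C\eta .
\end{equation}
Moreover, there is a space $W\supset V_\star$ of dimension at most $2m$ such that
\begin{equation}\label{eq:key}
 \|(I-P_W)|_V\|\le\eps,\qquad
 \|P_W(T-\hK)|_V\|\le C\eps,\qquad
 \max_j\|g_j-\hg_j\|\le C\eps .
\end{equation}
\end{proposition}

The space $W$ is used only in the analysis. Proposition~\ref{prop:key} is proved in Appendix~\ref{app:sampling}, and the remaining upper bounds are deterministic consequences of it (Appendix~\ref{app:upper}).

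\subsection{Forecasts and spectra}

\begin{theorem}[Forecast bound without a first stage]\label{thm:forecast}
Let $\eps_\star+\eta\le c$. With probability at least $1-\nu$, for all $j$ and all $N\ge0$,
\begin{equation}\label{eq:forecast}
 \|T^Ng_j-\hK^N\hg_j\|\le C(\eps_\star+\eta)\sum_{i=0}^N(r+C\eta)^i .
\end{equation}
In particular, the error is at most $C(N+1)(\eps_\star+\eta)$ for $N\le1/\eta$. If $\eta\le c(1-r)$, it is at most $C(\eps_\star+\eta)/(1-r)$ for every $N$.
\end{theorem}

This has the form of \cite[Theorem~4.5]{xu}, with the learning error replaced by the explicit quantity $\eta$. It holds although $\cI(V)$ may be of order one. It also identifies an invariant subspace that is generated by the observables.

\begin{corollary}[Spectral approximation]\label{cor:spectral}
Let $E$ be an $m$-dimensional invariant subspace containing $1$ and $\cG$. Suppose that every unit vector of $E$ equals a constant plus $\sum_{N<m}\sum_j c_{Nj}T^Ng_j$ with $\sum|c_{Nj}|\le\Lambda$, where $\Lambda\ge1$. Put
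\[
 \delta\coloneqq m\Lambda\bigl(\min_\theta\dist(V_\theta,E)+\eta\bigr),
\]
and assume $\delta\le c$. With probability at least $1-\nu$, $\dist(V,E)\le C\delta$, and some isometry $\mathcal Q$ of $E$ onto $V$ satisfies $\|\mathcal Q^{-1}\hK\mathcal Q-T|_E\|\le C\delta$.
\end{corollary}

\subsection{Invariance of the pruned space}
The constant $\Lambda$ can be arbitrarily large. The next two theorems need no condition of this kind. They bound the true one-step error
\[
 e(U)\coloneqq\|T|_U-\hK_U\|\ge\cI(U).
\]
Every eigenpair $(\mu,\varphi)$ of $\hK_U$ satisfies $\|T\varphi-\mu\varphi\|\le e(U)\|\varphi\|$, so they also bound residuals from which the variance in \eqref{eq:variance} has been removed.

\begin{theorem}[General dynamics]\label{thm:general}
Let $\eps_\star+\eta\le\eps\le c$. Apply the first pruning procedure with $w=C_1\eps^{1/(k+1)}$, where $C_1$ is a suitable absolute constant. With probability at least $1-\nu$,
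\[
 \cJ(U)^{1/2}\le e(U)+\cR(U)\le C\eps^{1/(k+1)} .
\]
\end{theorem}

\begin{theorem}[Reversible dynamics]\label{thm:reversible}
Let $T$ be self-adjoint and $\eps_\star+\eta\le\eps\le c$. Apply the second pruning procedure with $w=(m+q)^{-1/4}\eps^{1/2}$. With probability at least $1-\nu$,
\[
 \cJ(U)^{1/2}\le e(U)+\cR(U)\le C(m+q)^{3/4}\eps^{1/2} .
\]
\end{theorem}

In the reversible case, every eigenvalue of $\hK_U$ therefore lies within $C(m+q)^{3/4}\eps^{1/2}$ of the spectrum of $T$.

Both proofs use the operator $Y$ that records the component of $V$ in $W\ominus V_\star$. It satisfies a Sylvester equation $Y\hK\approx DY$, where $D$ is a compression of $T$, and it nearly vanishes on the $\hg_j$. In general, each enlargement of $U$ can multiply the norm of $Y|_U$ by a factor of order $1/w$. When $D$ is self-adjoint, the equation splits along its eigenvectors, and this factor is lost only once.

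\subsection{Lower bounds}
A rule is a measurable, possibly randomized, map from the data to subspaces of $L^2(\rho)$. It may know $\rho$, and its output need not lie in the span of the candidates.

\begin{theorem}[Optimality]\label{thm:lower}
Let $n,M\ge1$ and $\eps_0\in[0,1]$. In each case below there are a space $(\Omega,\rho)$, one observable $g$, and two candidates containing $V_0=\spanop\{1,g\}$ that satisfy \textup{(A1)} with $b\le C\sqrt m$. For every rule whose output $U$ has dimension at most $M$, there is a Markov operator $T$ with invariant measure $\rho$ and transition density at least $1/2$ for which the stated conclusion holds.
\begin{itemize}
\item[\textup{(a)}] Let $k\ge1$ and $m=k+2$. The data are $n$ independent pairs, or one stationary trajectory with $n$ transitions. Then $\eps_\star\le\eps_0$ and
\[
 \PP\bigl(\cJ(U)^{1/2}\ge c(\eps_0+n^{-1/2})^{1/(k+1)}\bigr)\ge\tfrac14 .
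\]
\item[\textup{(b)}] Let $m=3$, and let the data be $n$ independent pairs. Then $T$ is self-adjoint, $\eps_\star\le\eps_0$, and
\[
 \PP\bigl(\cJ(U)^{1/2}\ge c(\eps_0+n^{-1/2})^{1/2}\bigr)\ge\tfrac14 .
\]
\item[\textup{(c)}] Let $m=3$, let the data be $n$ independent pairs, and suppose that the rule returns one of the candidates. Then $T$ is self-adjoint, $\eps_\star=0$, and $\PP(\cJ(U)^{1/2}\ge\frac14)\ge\frac14$.
\end{itemize}
\end{theorem}

In (a), $\eta\le Ck\,n^{-1/2}$ for $\nu=1/5$, and $k^{1/(k+1)}$ is bounded. For independent pairs, Theorem~\ref{thm:general} thus matches the lower bound up to an absolute constant, uniformly in $k$. Even when $\eps_\star=0$, accuracy $\delta$ requires at least $(c/\delta)^{2k+2}$ transitions in the worst case. Part (c) shows that the term $\Delta_\Theta$ in \cite[Theorem~4.2]{xu} cannot be replaced by a quantity that vanishes uniformly over Markov operators. Some step such as pruning is necessary.

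The proof, in Appendix~\ref{app:lower}, hides part of $T$ behind random signs. Related constructions underlie the non-learnability of the Bellman error \cite[\S11.6]{sutton} and lower bounds in offline reinforcement learning \cite{foster}. Here the hidden part sits at the end of two parallel shifts with different weights, which amplify an undetectable difference $k$ times. The constant in (a) is made independent of $k$ by the dimension count with which Halmos showed that the unilateral shift is not quasitriangular \cite{halmos}.

\section{Conclusion}\label{sec:conclusion}
With bounded candidates and stationary transitions, one good candidate is enough to learn a linear model of a stochastic system. The operator need not be learned on the other candidates, and transitions need not be resampled. Forecasts of the prescribed observables then attain the parametric rate. A nearly invariant space is harder to obtain: the optimal exponent is $1/(k+1)$ in general and $1/2$ for reversible dynamics observed through independent pairs.

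The results have the following limitations. Pruning needs an upper bound for $\eps_\star$, so its guarantees are not a posteriori certificates. The rules are defined by exact optimization, and we have not studied their computational cost or numerical performance. The lower bounds use rough kernels and do not exclude faster rates within a smoothness class, which is where a first stage can help. Finally, the optimal exponent for a reversible \emph{trajectory} is not determined here.

\appendix

\section{Sampling error and proof of Proposition~\ref{prop:key}}\label{app:sampling}

We use two inequalities for independent random elements $Z_i$ of a Hilbert space \cite[Theorems~3.4 and~3.5]{pinelis}. Each holds with probability at least $1-2e^{-t}$, for $t\ge1$. If the $Z_i$ are identically distributed, with $\|Z_i\|\le B$ and $\EE\|Z_i\|^2\le s^2$, then
\begin{equation}\label{eq:bernstein}
 \Bigl\|\frac1n\sum_iZ_i-\EE Z_1\Bigr\|\le C\Bigl(s\sqrt{t/n}+Bt/n\Bigr).
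\end{equation}
If the $Z_i$ are centered and $\|Z_i\|\le B_i$, then
\begin{equation}\label{eq:hoeffding}
 \Bigl\|\sum_iZ_i\Bigr\|\le\Bigl(2t\sum_iB_i^2\Bigr)^{1/2}.
\end{equation}
We apply them to matrices with the Frobenius norm, at most $Cq|\Theta|$ times. Taking $t=C\log(eq|\Theta|/\nu)$ makes all the estimates hold together with probability at least $1-\nu$.

\begin{proof}[Proof of Proposition~\ref{prop:key}]
\emph{Step 1: deterministic comparison spaces.}
For each $\theta$, take the singular value decomposition of $(I-P_\star)|_{V_\theta}$. Let $W'_\theta$ be the span of the left singular functions whose singular values exceed $\eps$, and set
\[
 W_\theta\coloneqq V_\star\oplus W'_\theta\subset V_\star+V_\theta .
\]
Then $\|(I-P_{W_\theta})|_{V_\theta}\|\le\eps$. A unit vector of $W'_\theta$ has the form $v-P_\star v$ with $v\in V_\theta$ and $\|v\|\le1/\eps$. Hence $\sup|u|\le3b\|u\|/\eps$ on $W_\theta$.

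Let $\chi_\theta$, $\chi_\star$, and $\omega_\theta$ be $\rho$-orthonormal bases of $V_\theta$, $V_\star$, and $W_\theta$, viewed as column vectors of functions. Their Euclidean norms satisfy $|\chi_\theta|\le b$, $|\chi_\star|\le b$, and $|\omega_\theta|\le3b/\eps$ pointwise.

\emph{Step 2: empirical inner products.}
Let $\varphi,\varphi'$ be vector functions of $(X,X^+)$ with $\EE|\varphi|^2\le2m$, $|\varphi|\le3b/\eps$, and $|\varphi'|\le B$. By \eqref{eq:bernstein} and $\eta\le\eps$, the empirical mean of $\varphi\varphi'^\top$ differs from its expectation by at most
\begin{equation}\label{eq:dev}
 CB\Bigl(\sqrt{\frac{mt}n}+\frac{bt}{n\eps}\Bigr)\le\frac{CB\eta}b .
\end{equation}
Take $\varphi$ to be $\chi_\theta(X)$ or $\omega_\theta(X)$, and $\varphi'$ to be $\chi_\theta(X)$, $\chi_\theta(X^+)$, or $g_j(X)$. For all $u\in V_\theta\cup W_\theta$ and $v\in V_\theta$, this gives
\begin{equation}\label{eq:transfer}
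\begin{gathered}
 |\ip uv_n-\ip uv|+|\ip u{v^+}_n-\ip u{Tv}|\le C\eta\|u\|\|v\|,\\
 |\ip u{g_j}_n-\ip u{g_j}|\le C\eta\|u\| .
\end{gathered}
\end{equation}
The norm equivalence in \eqref{eq:basic} follows for every candidate. Since $v^+-\hK_{V_\theta}v$ is empirically orthogonal to $V_\theta$, \eqref{eq:transfer} also gives
\[
 \|P_{V_\theta}Tv-\hK_{V_\theta}v\|\le C\eta(\|v\|+\|\hK_{V_\theta}v\|).
\]
For small $\eta$, this yields $\|\hK_{V_\theta}\|\le2$ and the rest of \eqref{eq:basic}. In the same way, $\|\hP_{V_\theta}g_j\|\le2$.

Next take $\varphi=\varphi'$ equal to $\omega_\theta$, to $\eps^{-1}(I-P_\star)T\chi_\star$, or to $\eps^{-1}(I-P_\star)g_j$. Each has a second-moment matrix of norm at most $1$ and is bounded by $3b/\eps$. The deviation \eqref{eq:dev} is then at most $C$. Therefore, for $u\in W_\theta$ and $v\in V_\star$,
\begin{equation}\label{eq:upperiso}
 \|u\|_n\le C\|u\|,\qquad
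 \|(I-P_\star)Tv\|_n\le C\eps\|v\|,\qquad
 \|(I-P_\star)g_j\|_n\le C\eps .
\end{equation}

\emph{Step 3: the best candidate has a small score.}
Condition on $X_1,\dots,X_n$, and put $\hP_\theta'\coloneqq\hP_{V_\star+V_\theta}$. Choose an $\ip\cdot\cdot_n$-orthonormal basis of its range, and let $a_i$ be the vector of the $i$th coordinates of the basis elements. Then $\sum_i|a_i|^2\le2mn$. The matrices
\[
 Z_i\coloneqq n^{-1}a_i\bigl(\chi_\star(X_i^+)-(T\chi_\star)(X_i)\bigr)^\top
\]
are conditionally independent and centered, with norms at most $2b|a_i|/n$. By \eqref{eq:hoeffding},
\[
 \|\hP'_\theta(v^+-Tv)\|_n\le C\eta\|v\|,\qquad v\in V_\star .
\]
The projection $\hP'_\theta-\hP_{V_\star}$ annihilates $V_\star$. For $v\in V_\star$ we thus have
\[
 \hP'_\theta(v^+-\hK_{V_\star}v)
 =(\hP'_\theta-\hP_{V_\star})\bigl((v^+-Tv)+(I-P_\star)Tv\bigr),
\]
which has empirical norm at most $C\eps\|v\|$ by \eqref{eq:upperiso}. The last estimate in \eqref{eq:upperiso} bounds the reconstruction term. So the score \eqref{eq:score} of $V_\star$, and hence that of $V$, is at most $C\eps^2$.

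\emph{Step 4: the selected candidate.}
Set $W\coloneqq W_{\widehat\theta}\subset V+V_\star$. The first bound in \eqref{eq:key} is Step~1. Use $V_\star$ as the rival in \eqref{eq:cross}. For $u\in W$ and $v\in V$, Step~3 and \eqref{eq:upperiso} give
\[
 |\ip u{v^+-\hK v}_n|\le C\eps\|u\|\|v\|,\qquad
 |\ip u{g_j-\hg_j}_n|\le C\eps\|u\| .
\]
By \eqref{eq:transfer}, the same bounds hold for $\ip u{Tv-\hK v}$ and $\ip u{g_j-\hg_j}$. The former is the second bound in \eqref{eq:key}. The latter gives the third, because $g_j$ lies within $\eps$ of $V_\star\subset W$ and $\hg_j$ lies within $2\eps$ of $W$.
\end{proof}

\section{Proofs of the upper bounds}\label{app:upper}

We work on the event of Proposition~\ref{prop:key}.

\subsection{Proofs of Theorem~\ref{thm:forecast} and Corollary~\ref{cor:spectral}}

\begin{proof}[Proof of Theorem~\ref{thm:forecast}]
Take $\eps=\eps_\star+\eta$. Write $\|f\|_0$ for the distance from $f$ to the constants, and put $\varrho\coloneqq r+C\eta$. Both $\hK$ and $P_VT$ fix the constants, so \eqref{eq:basic} gives $\|\hK v\|_0\le\varrho\|v\|_0$. Define
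\[
 v_N\coloneqq\hK^N\hg_j,\qquad z_N\coloneqq(P_\star T)^NP_\star g_j .
\]
Then $\|v_N\|_0\le2\varrho^N$ and $\|z_N\|_0\le r^N$. Since $T$ is a contraction and $(I-P_\star)T$ annihilates the constants,
\[
 \|T^Ng_j-z_N\|\le\eps+\eps\sum_{i<N}r^i .
\]
Because $V_\star\subset W$,
\[
 v_{N+1}-z_{N+1}
 =P_WT(v_N-z_N)+(I-P_W)\hK v_N+P_W(\hK-T)v_N+P_W(I-P_\star)Tz_N .
\]
The first term has norm at most $\|v_N-z_N\|$. The operators in the other three terms annihilate the constants and have norms at most $C\eps$ on the spaces concerned. Hence
\[
 \|v_{N+1}-z_{N+1}\|\le\|v_N-z_N\|+C\eps\varrho^N .
\]
Summing, and using $\|v_0-z_0\|\le C\eps$, proves \eqref{eq:forecast}. The two special cases follow by bounding the geometric sum.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:spectral}]
Since $\cI(E)=\cR(E)=0$, we have $\eps_\star\le3\min_\theta\dist(V_\theta,E)$. Also $m\eta\le1$. Theorem~\ref{thm:forecast} places each $T^Ng_j$ with $N<m$ within $C\delta/\Lambda$ of $V$. Thus every unit vector of $E$ is within $C\delta$ of $V$. The dimensions are equal, so $d\coloneqq\dist(V,E)\le C\delta<1$.

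We use the polar decomposition as in \cite[Theorem~4.3]{xu}. The singular values of $P_V|_E$ lie in $[(1-d^2)^{1/2},1]$, so its isometric factor $\mathcal Q$ satisfies $\|\mathcal Qu-u\|\le2d\|u\|$. Consequently $\|\mathcal Q^{-1}P_VT\mathcal Q-T|_E\|\le4d$. Now apply \eqref{eq:basic}.
\end{proof}

\subsection{An approximate Sylvester equation}
Set
\[
 W'\coloneqq W\ominus V_\star,\qquad Y\coloneqq P_{W'}|_V,\qquad D\coloneqq P_{W'}T|_{W'} .
\]
Then $\|D\|\le1$, and $D$ is self-adjoint if $T$ is. From here on, $V$ carries the norm $\|\cdot\|_n$ and $W'$ the norm $\|\cdot\|$. By \eqref{eq:basic}, $\hK$, $Y$, and the $\hg_j$ have norms at most $C$.

\begin{lemma}\label{lem:sylvester}
We have $Y|_{V_0}=0$ and
\begin{equation}\label{eq:sylvester}
 \|Y\hK-DY\|\le C\eps,\qquad \max_j\|Y\hg_j\|\le C\eps .
\end{equation}
Suppose that a subspace $U\subset V$ satisfies $\|(I-\hP_U)\hK u\|_n\le\delta\|u\|_n$ for $u\in U$, and $\|(I-\hP_U)\hg_j\|_n\le\delta$ for all $j$. Then
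\begin{equation}\label{eq:pruned}
 e(U)+\cR(U)\le C\bigl(\delta+\eps+\|Y|_U\|\bigr).
\end{equation}
\end{lemma}

\begin{proof}
The space $W'$ is orthogonal to $V_\star\supset V_0$, and each $\hg_j$ is within $C\eps$ of $V_\star$. This proves the assertions about $V_0$ and $\hg_j$.

Let $v\in V$ have norm $1$. By \eqref{eq:key}, $v$ is within $C\eps$ of $P_\star v+Yv$. Since $\cI(V_\star)\le\eps$,
\begin{equation}\label{eq:leak}
 \|(I-P_\star)(Tv-TYv)\|\le C\eps .
\end{equation}
Applying $P_{W'}$ gives $\|P_{W'}Tv-DYv\|\le C\eps$. The second bound in \eqref{eq:key} allows us to replace $P_{W'}Tv$ by $Y\hK v$, which proves \eqref{eq:sylvester}.

Applying $I-P_W$ in \eqref{eq:leak} gives $\|(I-P_W)Tv\|\le\|Yv\|+C\eps$. Together with \eqref{eq:key}, this yields
\[
 \|(T-\hK)v\|\le\|Yv\|+C\eps .
\]
For $u\in U$, write $(T-\hK_U)u=(T-\hK)u+(I-\hP_U)\hK u$ to bound $e(U)$. The bound on $\cR(U)$ follows from $\|g_j-\hP_U\hg_j\|\le C\eps+2\delta$.
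\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}
\begin{proof}
Since $e(U)+\cR(U)\le C$, we may assume $w\le1$. Consider one enlargement, from $U$ to $U'=U+\spanop\{z\}$. We have $\|z\|_n\le C$, and \eqref{eq:sylvester} gives
\[
 \|Yz\|\le\|Y|_U\|+C\eps .
\]
The new unit vector $u'\coloneqq(z-\hP_Uz)/\|z-\hP_Uz\|_n$ therefore satisfies $\|Yu'\|\le C(\|Y|_U\|+\eps)/w$. Hence there is an absolute constant $C_1\ge1$, independent of $w\le1$, such that
\[
 \|Y|_{U'}\|+\eps\le\frac{C_1}w\bigl(\|Y|_U\|+\eps\bigr).
\]
Initially $Y|_{V_0}=0$, and there are at most $k$ enlargements. With $w=C_1\eps^{1/(k+1)}$, the final space satisfies
\[
 \|Y|_U\|+\eps\le(C_1/w)^k\eps=\eps^{1/(k+1)} .
\]
The stopping rule gives the hypothesis of \eqref{eq:pruned} with $\delta=w$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:reversible}}
\begin{proof}
Let $y_1,\dots,y_p$ be the maximizing list, with $|y_i|_{\lambda_i}\le w$, and let $F$ be its span. Its volume is at least $1$, so the $y_i$ are independent.

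Deleting $y_i$ cannot increase the volume. Thus $y_i$ has distance at least $1$ from the span of the others. Every unit vector $f=\sum_ic_iy_i$ of $F$ therefore has $|c_i|\le1$. Since $\hP_Uy_i=0$,
\[
 \|\hP_U\hK^*f\|_n\le\sum_i\|(\hK^*-\lambda_i)y_i\|_n\le mw,
 \qquad |\ip{\hg_j}f_n|\le mw .
\]
By duality, the hypothesis of \eqref{eq:pruned} holds with $\delta=mw$.

Appending an admissible vector cannot increase the volume either. So every admissible vector is within distance $1$ of $F$; this is trivial if $p=m$. By homogeneity,
\begin{equation}\label{eq:maxvol}
 \|\hP_Uy\|_n\le|y|_\lambda/w\qquad\text{for all }y\in V,\ \lambda\in[-1,1].
\end{equation}

Choose an orthonormal eigenbasis $\psi_l$ of $D$, with eigenvalues $\mu_l\in[-1,1]$, and set $x_l\coloneqq Y^*\psi_l\in V$. Then $(Y\hK-DY)^*\psi_l=(\hK^*-\mu_l)x_l$. Since $\dim V=m$, \eqref{eq:sylvester} gives
\[
 \sum_l|x_l|_{\mu_l}^2
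 =\|Y\hK-DY\|_{\rm HS}^2+\sum_j\|Y\hg_j\|^2+\eps^2\|Y\|_{\rm HS}^2
 \le C(m+q)\eps^2 ,
\]
where $\|\cdot\|_{\rm HS}$ is the Hilbert--Schmidt norm. By \eqref{eq:maxvol},
\[
 \|Y|_U\|^2\le\sum_l\|\hP_Ux_l\|_n^2\le C(m+q)\eps^2/w^2 .
\]
Insert this estimate and $\delta=mw$ in \eqref{eq:pruned}, and take $w=(m+q)^{-1/4}\eps^{1/2}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Write $u\otimes v$ for the operator $h\mapsto\ip vh u$, whose kernel is $u(x)v(y)$, and put $u\odot v\coloneqq u\otimes v+v\otimes u$. Let $\gamma\coloneqq1/16$, and let $\kappa$ be a small absolute constant. With $k=1$ in parts (b) and (c), set
\[
 t\coloneqq\kappa\max\{\eps_0,n^{-1/2}\}^{1/(k+1)},\qquad
 \zeta\coloneqq\begin{cases}1,&n^{-1/2}>\eps_0,\\0,&\text{otherwise.}\end{cases}
\]
In each construction, $\Omega$ is the product of a finite set and $[0,1]$, and $\rho$ is uniform. Divide $[0,1]$ into $H$ equal cells. Let $\sigma\colon\Omega\to\{\pm1\}$ depend only on the cell of the last coordinate. We define two operators $T_\pm$, each the sum of a visible part $S_\pm$ that does not involve $\sigma$ and a hidden part that is linear in $\sigma$.

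\subsection{The operators}

\paragraph{Part (a)}
The finite set is $(\mathbb Z/d\mathbb Z)\times\{\pm1\}^2$, where $d\coloneqq k+2$. Call the first coordinate the site, and denote the two signs by $s,s'$. Define orthonormal functions
\[
 e_j\coloneqq\sqrt d\,\mathbf 1\{\text{site}=j\}\,s,\qquad
 f_j\coloneqq\sqrt d\,\mathbf 1\{\text{site}=j\}\,s' ,
\]
and put
\[
 g\coloneqq e_0,\qquad a\coloneqq\sigma e_{k+1},\qquad h_\pm\coloneqq f_k\mp te_k .
\]
Let $S_0$ have density $\frac12+\frac d2\mathbf 1\{\text{site}(y)=\text{site}(x)-1\}$. Set
\begin{align*}
 S&\coloneqq S_0+\gamma t\sum_{j=0}^{k-1}e_{j+1}\otimes e_j+\gamma\sum_{j=1}^{k-1}f_{j+1}\otimes f_j,\\
 S_\pm&\coloneqq S\pm\zeta\gamma t^{k+1}f_1\otimes e_0,
 \qquad T_\pm\coloneqq S_\pm+\gamma\,a\otimes h_\pm .
\end{align*}
All the added kernels integrate to zero in each variable. They are supported where $\text{site}(y)=\text{site}(x)-1$, and their absolute values sum to at most $2\gamma d$. Hence $S_\pm$ and $T_\pm$ are Markov operators that preserve $\rho$, with densities at least $1/2$. The candidates are
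\[
 V_\pm\coloneqq\spanop\{1,e_0,u_1^\pm,\dots,u_k^\pm\},\qquad
 u_j^\pm\coloneqq e_j\pm t^{k+1-j}f_j .
\]
The $u_j^\pm$ have disjoint supports, so (A1) holds with $b=3\sqrt d$. We have
\[
 T_\pm u_j^\pm=\gamma t\,u_{j+1}^\pm\quad(1\le j<k),\qquad T_\pm u_k^\pm=0 .
\]
If $\zeta=1$, then $T_\pm e_0=\gamma t\,u_1^\pm$, and $V_\pm$ is invariant under $T_\pm$. If $\zeta=0$, its defect is at most $\gamma t^{k+1}\le\eps_0$. In both cases $\eps_\star\le\eps_0$.

\paragraph{Part (b)}
The finite set is $\{\pm1\}^3$, with coordinate functions $e_0,e_1,f_1$. Put $g\coloneqq e_0$, $a\coloneqq\sigma e_0e_1f_1$, and $h_\pm\coloneqq f_1\mp te_1$. Set
\[
 S_\pm\coloneqq1\otimes1+\gamma t\,(e_1\pm\zeta tf_1)\odot e_0,
 \qquad T_\pm\coloneqq S_\pm+\gamma\,a\odot h_\pm ,
\]
and $V_\pm\coloneqq\spanop\{1,e_0,e_1\pm tf_1\}$. These are self-adjoint Markov operators with densities in $[1/2,3/2]$. Since $h_\pm\perp V_\pm$ and $a\perp V_\pm$, the defect of $V_\pm$ under $T_\pm$ is zero if $\zeta=1$, and at most $\gamma t^2\le\eps_0$ otherwise.

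\paragraph{Part (c)}
Use the space and functions of (b), with
\[
 V_+\coloneqq\spanop\{1,e_0,e_1\},\qquad V_-\coloneqq\spanop\{1,e_0,f_1\},
\]
$S_\pm\coloneqq1\otimes1$, $T_+\coloneqq S_++\frac14a\odot f_1$, and $T_-\coloneqq S_-+\frac14a\odot e_1$. Under $T_\pm$, the space $V_\pm$ is invariant and $V_\mp$ has defect $1/4$.

\subsection{The information in the data}
Let $\PP_\pm$ be the joint law of $\sigma$ and the data from $T_\pm$, where the $H$ values of $\sigma$ are independent uniform signs. Below, $o(1)$ refers to $H\to\infty$ with all other parameters fixed. It is uniform over rules, so $H$ can be fixed before the rule is chosen.

\begin{lemma}\label{lem:hidden}
The laws of the data under $\PP_+$ and $\PP_-$ are within $\kappa+o(1)$ in total variation. For every rule with $\dim U\le M$,
\[
 \EE_\pm\|P_Ua\|^2\le2(2n+M)/H .
\]
\end{lemma}

\begin{proof}
The cell of each observed state is uniform in (a), and has conditional density at most $3/2$ in (b) and (c). Two observed states therefore share a cell with probability at most $Cn^2/H$. The same holds for data from $S_\pm$.

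The likelihood is a product of transition densities, each affine in the signs. When all cells are distinct, different factors involve different signs. For pairs this is immediate. For a trajectory in (a), it holds because each factor involves only the sign of its initial state. On this event, averaging over $\sigma$ gives exactly the likelihood for $S_\pm$. The law of the data under $\PP_\pm$ is thus within $o(1)$ of its law under $S_\pm$.

The operators $S_+$ and $S_-$ coincide in (c) and when $\zeta=0$. Otherwise, their densities $s_\pm$ satisfy
\[
 \iint\frac{(s_+-s_-)^2}{s_-}\,d\rho\,d\rho\le16\gamma^2t^{2k+2}\le\frac{\kappa^2}n .
\]
Both preserve $\rho$. The chain rule bounds the relative entropy between the two laws of the data by $\kappa^2$, for pairs and for trajectories. Pinsker's inequality proves the first claim.

For the second claim, write $a=H^{-1/2}\sum_{l\le H}\sigma_l\phi_l$, where the $\phi_l$ are orthonormal and do not depend on $\sigma$. The visited cells contribute a vector of squared norm at most $2n/H$. Given the data, the signs of the other cells remain independent and uniform. The expected squared norm of the projection of their contribution onto $U$ is at most $H^{-1}\sum_l\|P_U\phi_l\|^2\le M/H$.
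\end{proof}

Part (c) follows at once. For one of the two signs, the rule returns the wrong candidate with probability at least $(1-\kappa)/2-o(1)\ge1/4$. This is an average over $\sigma$, so it also holds for some fixed $\sigma$.

\subsection{No subspace serves both signs}
In parts (a) and (b), suppose that a finite-dimensional space $U$ satisfies, for $T=T_\pm$,
\begin{equation}\label{eq:success}
 \cJ(U)^{1/2}\le\kappa\gamma t,\qquad\|P_Ua\|\le\kappa t .
\end{equation}
For a unit vector $u\in U$, we have $\ip a{T_\pm u}=\gamma\ip{h_\pm}u$. Splitting $T_\pm u$ along $U$ and $U^\perp$ shows that the left-hand side is at most $\kappa t+\kappa\gamma t$ in absolute value. Hence
\begin{equation}\label{eq:sign}
 \|P_Uh_\pm\|\le17\kappa t .
\end{equation}
In (a), it follows that $\|(T_\pm-S)u\|\le\gamma(17\kappa t+t^{k+1})\le18\kappa\gamma t$. Therefore
\begin{equation}\label{eq:commona}
 \|(I-P_U)S|_U\|\le19\kappa\gamma t,\qquad\dist(e_0,U)\le\kappa .
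\end{equation}
In (b), the vector $T_\pm e_0=\gamma t(e_1\pm\zeta tf_1)$ is within $\cI(U)+\cR(U)\le2\kappa\gamma t$ of $U$. Therefore
\begin{equation}\label{eq:commonb}
 \dist(e_1,U)\le3\kappa .
\end{equation}
Let $A_\pm$ be the set of subspaces that satisfy \eqref{eq:sign} together with \eqref{eq:commona} in part (a), or with \eqref{eq:commonb} in part (b). These sets do not depend on $\sigma$.

\begin{lemma}\label{lem:disjoint}
If $\kappa$ is a sufficiently small absolute constant, then $A_+\cap A_-=\emptyset$.
\end{lemma}

\begin{proof}
Suppose that $U$ lies in both sets. Adding and subtracting $h_+$ and $h_-$ gives
\begin{equation}\label{eq:ends}
 \|P_Ue_k\|\le17\kappa,\qquad\|P_Uf_k\|\le17\kappa t .
\end{equation}
In (b), where $k=1$, this contradicts \eqref{eq:commonb}.

In (a), let $Z$ be the span of the functions of the site, of $e_0,\dots,e_k$, and of $f_1,\dots,f_k$. Then $S=P_ZSP_Z$, and $e_0$ is orthogonal to the range of $S$. On functions of the site, $S$ is bounded below by $1/2$. It maps the $e_j$ and $f_j$ with $j<k$ to mutually orthogonal vectors, which are also orthogonal to the functions of the site. Thus
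\begin{equation}\label{eq:below}
 \|Sz\|^2\ge(\gamma t)^2\bigl(\|z\|^2-\ip z{e_k}^2-\ip z{f_k}^2\bigr),\qquad z\in Z .
\end{equation}

Let $B\coloneqq P_ZP_U|_Z$, and let $U_1\subset Z$ be the span of the eigenvectors of $B$ with eigenvalue at least $1/2$. This space has two properties.
\begin{itemize}
\item[(i)] Every $z\in U_1$ equals $P_Zu$ for some $u\in U$ with $\|u\|\le\sqrt2\|z\|$. Indeed, take $u=P_U(B|_{U_1})^{-1}z$.
\item[(ii)] Every $z\in Z$ satisfies $\dist(z,U_1)\le\sqrt2\dist(z,U)$, because $\dist(z,U)^2=\ip z{(I-B)z}$.
\end{itemize}
For $z$ and $u$ as in (i), we have $Sz=Su$, and $z$ and $u$ have the same inner products with $e_k$ and $f_k$. From \eqref{eq:commona}, \eqref{eq:ends}, \eqref{eq:below}, and (ii), we obtain
\[
 \|Sz\|\ge\tfrac12\gamma t\|z\|,\qquad
 \dist(Sz,U_1)\le C\kappa\gamma t\|z\|,\qquad
 \dist(e_0,U_1)\le\sqrt2\,\kappa .
\]
For small $\kappa$, the map $P_{U_1}S|_{U_1}$ is therefore bounded below by $\gamma t/4$. Since $U_1$ is finite dimensional, this map is onto. Choose $z\in U_1$ with $P_{U_1}Sz=P_{U_1}e_0$. Then $\|z\|\le4/(\gamma t)$, and so
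\[
 \|Sz-e_0\|\le\dist(Sz,U_1)+\dist(e_0,U_1)\le C\kappa .
\]
But $\|Sz-e_0\|\ge1$, because $e_0\perp Sz$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}\textup{(a)} and \textup{(b)}]
By Lemma~\ref{lem:hidden} and Markov's inequality, the second condition in \eqref{eq:success} holds with probability $1-o(1)$. Hence
\[
 \PP_\pm\bigl(\cJ(U)^{1/2}\le\kappa\gamma t\bigr)\le\PP_\pm(U\in A_\pm)+o(1).
\]
The two events on the right depend only on the data and on the randomization of the rule, and they are disjoint by Lemma~\ref{lem:disjoint}. By Lemma~\ref{lem:hidden}, their probabilities sum to at most $1+\kappa+o(1)$. For large $H$, one of the signs therefore has
\[
 \PP_\pm\bigl(\cJ(U)^{1/2}>\kappa\gamma t\bigr)\ge\tfrac14 ,
\]
and the same holds for some fixed $\sigma$. Finally, $\kappa\gamma t\ge\frac12\kappa^2\gamma\,(\eps_0+n^{-1/2})^{1/(k+1)}$.
\end{proof}

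\end{document}
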